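\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Trading Channel Variation for Power\\ in Interference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the sum capacity of the real $K$-user Gaussian Interference Channel (GIC), $K\ge3$, falls below its Degrees-Of-Freedom (DOF) prediction when the users code over $L$ independent channel realizations at power $P$. The gains are independent and known to all nodes, have bounded densities, and are bounded away from zero and infinity. Outside an outage event of arbitrarily small probability, the loss per realization is, up to an additive constant, of exact order $((\log P)^d/L)^{1/(d+1)}$, where $d=K^2-3K+1$. The converse holds for all codes and block lengths. Thus a constant channel has an unbounded gap, and on the order of $(\log P)^d$ realizations are necessary and sufficient for a bounded one. Under the same assumptions, the same expression bounds the error of the DOF prediction in every Gaussian network, with arbitrary antennas, relays and messages, when $d\ge 1$ is the number of independent cycles formed by its links.
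\end{abstract}

\begin{IEEEkeywords}
Interference alignment, channel diversity, Diophantine approximation, additive combinatorics.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterference} alignment needs a large supply of signal dimensions, and two sources of them are known. The first is channel variation. Cadambe and Jafar \cite{CJ} reach the $\frac K2$ DOF of the $K$-user GIC by coding over many channel realizations. Ergodic alignment \cite{NGJV} works at finite power by pairing realizations. With continuous gains, however, a pair must match to within about $P^{-1/2}$, and this takes a number of realizations polynomial in $P$. The second source is power. Motahari, Oveis-Gharan, Maddah-Ali and Khandani \cite{RIA} showed that almost every single realization already has $\frac K2$ DOF, because a real number known to high precision carries many rational dimensions.

The DOF therefore cannot tell a constant channel from a varying one, and it leaves open what variation is worth at a given power. For linear schemes, the DOF as a function of the number $L$ of realizations is known for three users \cite{BT} and bounded for more users \cite{LO}. These bounds do not apply to nonlinear schemes such as that of \cite{RIA}. Capacity is known within a constant, outside an outage set, for the two-user $X$ channel \cite{NM} and the symmetric GIC \cite{OEN}, where perfect alignment is possible. Additive combinatorics is used in \cite{EO,WSV,SB} to study the DOF of constant channels, but not the rate of approach to it. For other networks, constant and varying gains have been treated by separate constructions, as in \cite{SA}.

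This paper finds the rate of exchange between the two resources. We consider $L$ parallel real subchannels, each with power $P$ per antenna. Their gain matrices are drawn once, independently from one law, and are known to all nodes. The gains of different links are independent. Each has a bounded density and a magnitude between two positive constants. Logarithms are natural, and
\begin{equation}
N=\tfrac12\log P\ge1,\qquad \gamma_d=\left(N^d/L\right)^{1/(d+1)}.
\end{equation}

\begin{theorem}\label{main}
Let $K\ge3$, $d=K^2-3K+1$ and $\epsilon>0$. There is a constant $C$, depending only on $K$, $\epsilon$ and the law of the gains, with the following property. For every $L\ge1$ and $N\ge1$, with probability at least $1-\epsilon$, the sum capacity of the fully connected $K$-user GIC satisfies
\begin{equation}
\frac{\gamma_d}{C}-C\ \le\ \frac K2N-\frac{C_{\rm sum}}{L}\ \le\ C\gamma_d+C .
\end{equation}
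\end{theorem}

Since $\gamma_d/N=(LN)^{-1/(d+1)}$, the fraction of the rate that is lost is governed by the product $L\log P$ until the gap becomes bounded. This happens exactly when $L$ is at least of order $(\log P)^d$. For three users the gap per subchannel is of order $\sqrt{(\log P)/L}$. We know of no earlier converse of this kind, even for $L=1$.

The same exchange is available in every network. Consider the bipartite graph whose edges are the links from transmit antennas to receive antennas. Its \emph{cycle rank} is the number of edges outside a spanning forest.

\begin{theorem}\label{net}
Consider any Gaussian network, as defined in Section \ref{model}, with cycle rank $d\ge1$. There is a region $\cD$ that depends only on the nodes, links and messages, and for each $\epsilon>0$ a constant $C$ independent of $L$ and $N$, such that with probability at least $1-\epsilon$ the capacity region $\mathcal C$ satisfies
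\begin{equation}
(N-C\gamma_d-C)^+\,\cD\ \subseteq\ \frac1L\,\mathcal C\ \subseteq\ (N+C\gamma_d+C)\,\cD .
\end{equation}
\end{theorem}

Thus one DOF region serves for all $L$ and all admissible laws, and $(\log P)^d$ realizations make it accurate to within a constant.

\begin{remark}
We do not determine the constants. The exponent in Theorem \ref{net} need not be the best one for a given network. For the GIC it uses $d=(K-1)^2$, whereas Theorem \ref{main} counts only cycles of cross links.
\end{remark}

\begin{remark}
Our signals are integer polynomials in the gains, as in \cite{CJ,RIA}. The converse uses the fibring inequality and penalized minimization of \cite{GGMT}, in the spirit of Petridis \cite{Pet}. The closest argument we know is that of Raghavan \cite{Rag}, who obtains polynomial growth of iterated sums in this way. The square root for three users parallels the sumset bound of Conlon and Lim \cite{CL}.
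\end{remark}

\section{Real Interference Alignment over Many Subchannels}
An integer polynomial in $d$ gains, of degree $s$ and with coefficients up to $e^s$, carries about $s^{d+1}$ nats. Multiplying such polynomials by gains and adding them costs about $s^d$ further nats. If $L$ subchannels can hold $s^{d+1}\approx LN$ nats in this form, the loss is $(LN)^{d/(d+1)}=L\gamma_d$. To show that they can, we need three ingredients:
\begin{enumerate}
\item Diophantine approximation at many points at once.
\item Polynomial constellations mixed with random weights.
\item A partition of the subchannels into well spread groups.
\end{enumerate}

In this section $\tau^{(1)},\dots,\tau^{(L)}$ are i.i.d.\ points of $[-1,1]^d$ with a bounded density. The letters $C$ and $c$ denote positive constants, which may change from line to line and never depend on $L$ or $N$. A parameter is \emph{large} if it exceeds such a constant.

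Let $\cR=\mathbb Z[\tau_1,\dots,\tau_d]$, and write $p(l)$ for $p(\tau^{(l)})$. Put $\tau_i=2\cos\theta_i$ with $\theta_i\in[\pi/3,2\pi/3]$. The products $e_\alpha=\prod_{i:\alpha_i>0}2\cos\alpha_i\theta_i$ form a $\mathbb Z$-basis of $\cR$. Let $\|p\|$ be the sum of the absolute Fourier coefficients of $p$ as a function of $\theta$, and define
\begin{align*}
\cR_t&=\{p\in\cR:\ \deg_{\tau_i}p\le t\text{ for all }i,\ \|p\|\le e^t\},\\
B(s,Q)&=\Big\{\textstyle\sum_{\alpha\in\{0,\dots,s-1\}^d}a_\alpha e_\alpha:\ a_\alpha\in\mathbb Z,\ |a_\alpha|\le Q\Big\}.
\end{align*}
Then $\cR_t\cR_{t'}\subseteq\cR_{t+t'}$ and $|p(l)|\le\|p\|$. Multiplication by $p$ increases the largest coefficient by a factor of at most $\|p\|$. In degree $t\ge1$, passing between the basis $e_\alpha$ and the monomials changes the largest coefficient by a factor of at most $e^{Ct}$.

\subsection{Diophantine Approximation}
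In place of the Khintchine--Groshev theorem we need a bound that is uniform in the degree. The following is due to Mikhailov \cite{Mik}; see \cite{Nes} for $d=1$.

\begin{theorem}[Mikhailov]\label{mik}
For almost every $\tau\in\mathbb R^d$ there is $a>0$ such that $\log|p(\tau)|>-a(\deg p+\log H(p))^{d+1}$ for all nonconstant integer polynomials $p$, where $H(p)$ is the largest absolute coefficient in the monomial basis.
\end{theorem}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] If $t\ge C$ and $t^{d+1}\ge Ck(v+t)$, then for any $k$ points some nonzero $F\in\cR_t$ satisfies $|F|\le e^{-v}$ at all of them.
\item[(b)] For fixed nonzero $F\in\cR_t$ with $t\ge1$, the variable $D=\log^+(1/|F(l)|)$ satisfies $\Ex e^{cD/t}\le2$.
\item[(c)] There is $w_l=w(\tau^{(l)})$ with $\Pr(w_l>y)\le Ce^{-y^c}$ such that, for every $v\ge1$, each number in $[-1,1]$ is within $e^{-v}$ of $q(l)$ for some $q\in\cR_{w_lv^{1/(d+1)}}$.
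\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Apply the pigeonhole principle to the polynomials of degree at most $t$ in each variable with coefficients in $[0,e^{t/2}]$. There are at least $e^{t^{d+1}/2}$ of them.

(b) By P\'olya's inequality, a monic polynomial of degree $n\ge1$ is at most $\delta^n$ in absolute value on a real set of length at most $4\delta$. Apply this to one variable at a time, passing each time to the leading coefficient. The last coefficient is a nonzero integer, so $\Pr(|F(l)|<\delta^{dt})\le C\delta$ for $\delta\le1$. This gives (b).

(c) Let $A(\tau)\ge1$ be least such that $|p(\tau)|\ge e^{-At^{d+1}}$ for all $t\ge1$ and all nonzero $p\in\cR_t$. By Theorem \ref{mik} it is finite almost everywhere. We first bound its tail.

For $d\ge2$ we use the spectral gap of $SL_d(\mathbb Z)$ on the torus \cite{Ros,BG}: the averaging operator of some finite symmetric subset has norm $\rho<1$ on the mean zero functions in $L^2(\mathbb R^d/\mathbb Z^d)$. Choose $\mathcal G\subset[0,1)^d$ of measure at least $\frac12$ on which $A$ is bounded. The points that no word of length $k$ maps into $\mathcal G$ then have measure at most $2\rho^{2k}$. At every other point, an integer affine substitution, which maps $\cR_t$ into $\cR_{Ckt}$, gives $A\le Ck^{d+1}$.

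For $d=1$, suppose that $p\in\cR_t$ is nonzero and $|p(\tau)|<e^{-yt^2}$. Let $t_f$ be the degree plus the logarithmic Mahler measure of $f$. It is additive over factors, so some irreducible factor $f$ of $p$ has $|f(\tau)|<e^{-cyt_f^2}$. Its root $\alpha$ nearest to $\tau$ satisfies $|f(\tau)|\ge2^{-\deg f}|f'(\alpha)||\tau-\alpha|$, and $|f'(\alpha)|\ge e^{-Ct_f^2}$ by Liouville's inequality. At most $e^{Cn^2}$ polynomials have $t_f\in[n,n+1)$, so a union bound gives $\Pr(A>y)\le Ce^{-cy}$.

It remains to show that $w\le CA^2$. For $y\ge CA$, part (a) with $t=(y/A)^{1/(d+1)}$ gives $p\in\cR_t$ with $e^{-y}\le|p(\tau)|\le e^{-cy/A}$. Replace $y$ by $y+\log|p(\tau)|$, and repeat until it falls below $CA$. The product $f_y$ of these polynomials lies in $\cR_{CAy^{1/(d+1)}}$ and satisfies $e^{-y}\le|f_y(\tau)|\le e^{CA-y}$. For $y<CA$ take $f_y=1$. A greedy expansion in $f_0,f_1,\dots,f_{\lceil v+CA\rceil}$, with integer digits at most $e^{CA+1}$, gives $q$.
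\end{IEEEproof}

For $u\in[0,\infty)^L$ with support $S$, put $|u|=\sum_lu_l$. A set of polynomials is \emph{$u$-separated} if any two of its members differ by more than $e^{-u_l}$ at some $l\in S$. We say that $\mathsf S(k,v,W)$ holds if, with $T=W(kv)^{1/(d+1)}$, for every $u\in[0,v]^L$ with $|S|\le k$ the set $\cR_T$ has a $u$-separated subset of size at least $e^{|u|-|S|T}$.

\begin{lemma}\label{sep}
Fix $C_0$. If $W$ is large, $v\ge1$ and $1\le k\le L\le W^{C_0}k$, then $\mathsf S(k,v,W)$ fails with probability at most $e^{-W^c}/L$.
\end{lemma}

\begin{IEEEproof}
We may assume $v>T$, since otherwise one polynomial suffices. Fix $S$ with $|S|=j\le k$, and let $t=C(jv)^{1/(d+1)}\le T/4$. For each $l\in S$, Lemma \ref{basic}(a) gives a nonzero $F_l\in\cR_t$ that depends only on the earlier points of $S$ and is at most $e^{-3v}$ in absolute value at those points. Let $D_l=\log^+(1/|F_l(l)|)$. Applying Lemma \ref{basic}(b) successively gives
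\[
\Pr\Big(\sum_{l\in S}D_l>jT/2\Big)\le2^j\exp\big(-cjW(k/j)^{1/(d+1)}\big).
\]
There are at most $(eW^{C_0}k/j)^j$ such sets $S$. With $\Omega=Wk^{1/(d+1)}$, the sum of these probabilities over all $S$ and $j$ is at most $e^{-c\Omega}$. Also $\max_lw_l\le\Omega/4$ except with probability $CLe^{-\Omega^c}$. Since $L\le\Omega^{C_0+d+1}$, the exceptional events have the stated probability.

Outside them, let $u$ have support $S$. Approximate a grid of spacing $5e^{D_l-u_l}$ in $[0,1]$ by Lemma \ref{basic}(c). This gives $\mathcal Q_l\subset\cR_{T/4}$ with $|\mathcal Q_l|\ge e^{u_l-D_l}/5$, whose values at $l$ are at least $3e^{D_l-u_l}$ apart. The sums $\sum_{l\in S}F_lq_l$ with $q_l\in\mathcal Q_l$ lie in $\cR_T$. If two choices first differ at index $l$, their values at $l$ differ by at least $3e^{-u_l}-2ke^{T/4-3v}>e^{-u_l}$. There are at least $e^{|u|-jT}$ choices.
\end{IEEEproof}

\subsection{Constellations}
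To a group $U$ of $n$ subchannels and a large integer $W$ we attach the parameters
\begin{gather*}
\Lambda=nN,\qquad \kappa=W^{-(d+3)},\qquad x=\kappa^{d+1},\qquad J=x^{-2},\\
s=\lfloor(x^2\Lambda)^{1/(d+1)}\rfloor,\qquad k=\lceil xn\rceil,\qquad v=x^2\Lambda/k .
\end{gather*}

\begin{definition}
The group $U$ is \emph{regular} with parameter $W$ if the following hold.
\begin{description}
\item[C1] $n\le x^{3(d+1)}N^d$.
\item[C2] Every cube of side $1/s$ contains at most $W$ points of $U$.
\item[C3] $\mathsf S(k,v,W)$ and $\mathsf S(n,N,W)$ hold.
\end{description}
\end{definition}

Condition C1 says that $\Lambda^{1/(d+1)}\le x^3N$. It implies
\begin{equation}\label{par}
s^d\ge n/(2x),\qquad W^2s\le v\le N .
\end{equation}
In particular $s$ is large. Let $Q$ be an integer with $s/2\le\log Q\le2s$, let $B=B(s,Q)$, and write $\hat p=(p(l)/(Qs^{d/2}))_{l\in U}$. For $p$ uniform on $B$, each $\hat p_l$ has mean zero and variance at most $4^d$. The \emph{concentration function} of a random vector $\zeta\in\mathbb R^U$ is
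\[
\nu(u)=\sup_y\Pr\big(|\zeta_l-y_l|\le e^{-u_l}\text{ whenever }u_l>0\big),\qquad u\in[0,N]^U .
\]

\begin{lemma}\label{anti}
Let $U$ be regular and $u\in[0,N]^U$.
\begin{enumerate}
\item[(a)] If $|u|\ge\kappa\Lambda$, no nonzero $p\in B-B$ has $|\hat p_l|\le2e^{-u_l}$ throughout the support of $u$.
\item[(b)] If $|u|\le2\kappa\Lambda$, then for $p$ uniform on $B$ the vector $\hat p$ satisfies
\begin{equation}\label{frost}
\nu(u)\le\exp(Cs^d-2|u|/J).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that $p$ exists. Let $T=W\Lambda^{1/(d+1)}$ and $S=\{l:u_l\ge\kappa N/2\}$. Then $\sum_Su_l\ge\kappa\Lambda/2$, and $u_l\ge WT$ on $S$ by C1. By C3 there is a $(u1_S/2)$-separated set $\mathcal A\subset\cR_T$ with $\log|\mathcal A|\ge\kappa\Lambda/8$.

Let $B'=B(\lfloor T\rfloor+1,\lceil e^T\rceil)$. For $b,b'\in B'$ and $l\in S$ we have $|p(l)(b-b')(l)|\le e^{CT-u_l}\le e^{-u_l/2}$. Hence the sums $a+pb$ with $a\in\mathcal A$ and $b\in B'$ are all distinct. They lie in $B(\lfloor T\rfloor+s,e^{Cs}\lceil e^T\rceil)$. Comparing cardinalities,
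\[
\kappa\Lambda/8\le\log|\mathcal A|\le CsT^d\le CW^d\kappa^2\Lambda=CW^{-3}\kappa\Lambda ,
\]
which is false for large $W$.

(b) Suppose first that the entries of $u$ that are at least $W^2s$ sum to at least $|u|/2$. Discard the other entries, keep the $k$ largest, and truncate these at $v$. Call the result $u'$. If the $k$th largest entry is at least $v$, then $|u'|=x^2\Lambda$. Otherwise the entries after the $k$th sum to at most $(n/k)|u'|\le|u'|/x$. The first $k$ sum to at most $2|u'|/x$, because $N/v\le2/x$ if $k\ge2$ and nothing is truncated if $k=1$. Thus $|u'|\ge\min(x^2\Lambda,x|u|/6)$. With $T=W(kv)^{1/(d+1)}\le2Ws$, C3 gives a $(u'/2)$-separated subset of $\cR_T$ of size at least $e^{|u'|/4}$.

Let $B_0\subset B$ be a set of $\nu(u)|B|$ polynomials that realizes $\nu(u)$. Take a maximal family of disjoint translates $b+B_0$ with $b\in B$. It shows that $B$ is covered by at most $2^{s^d}/\nu(u)$ translates of $B_0-B_0$. Every member of $\cR_T$ has the form $\sum_{i\le m}f_ib_i$ with $b_i\in B$, where the $f_i$ are $m\le(CW)^{d+1}$ fixed multipliers of the form $Q^j\tau^{s\beta}$ and $|f_i(l)|\le e^{CT}$. So $\cR_T$ splits into at most $(2^{s^d}/\nu(u))^m$ classes. On the support of $u'$, the values within a class differ by at most $e^{CT-u_l'}\le e^{-u_l'/2}$. Each class therefore contains at most one member of the separated set, and
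\[
\log\frac{2^{s^d}}{\nu(u)}\ge\frac{|u'|}{4m}\ge cW^{-d-1}\min(x^2\Lambda,x|u|)\ge2x^2|u| .
\]

Suppose next that the entries below $W^2s$ sum to at least $|u|/2$. For any fixed $C_1$, C2 lets us split $U$ into $CW$ classes, each with spacing at least $C_1/s$. Hence there is a set $S$ in the support of $u$, with this spacing, on which $u''_l=\min(u_l,s/4)$ sums to at least $cW^{-3}|u|$.

Let $\Psi(\phi)=\sum_{|j|<s}(1-|j|/s)\cos j\phi$ be the Fej\'er kernel. Then
\[
s^{-d}\prod_i\big[\Psi(\theta_i-\theta_i')+\Psi(\theta_i+\theta_i')\big]=s^{-d}\sum_\alpha\omega_\alpha e_\alpha(\theta)e_\alpha(\theta'),\qquad 0\le\omega_\alpha\le2^d .
\]
This kernel is at least $1$ on the diagonal and at most $C\prod_i(1+s|\theta_i-\theta_i'|)^{-2}$ everywhere. For large $C_1$ its off-diagonal row sums on $S$ are at most $\frac12$. So the matrix $(s^{-d}\sum_\alpha e_\alpha(l)e_\alpha(l'))_{l,l'\in S}$ has all eigenvalues at least $2^{-d-1}$.

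Add an independent uniform variable on $[-\frac12,\frac12]$ to each coefficient of $p$. This moves $\hat p_l$ by at most $e^{-s/4}$. The coefficient vector divided by $Q$ now has density at most $C^{s^d}$ times the standard Gaussian density. Under the Gaussian law, $(\hat p_l)_{l\in S}$ has the matrix above as its covariance. Hence $\nu(u)\le C^{s^d}\prod_{l\in S}(Ce^{-u_l''})$. Since $n\le s^d$, this gives (\ref{frost}).
\end{IEEEproof}

Random weights turn these weak estimates into a nearly perfect packing. The argument is a form of Kaufman's projection estimate \cite{Kau}.

\begin{lemma}\label{mix}
Let $U$ be regular. Suppose that $\zeta$ satisfies (\ref{frost}) for $|u|\le2\kappa\Lambda$, and $\nu(u)\le e^{-\Lambda/J}$ for $|u|>2\kappa\Lambda$. Let $\zeta_i,\zeta_i'$, $i\le J$, be independent copies of $\zeta$. Let $g_{il}$ be independent and uniform on $[-r,r]$, where $r=2^{-d}J^{-1/2}$. Then
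\[
\Pr\Big(\max_{l\in U}\Big|\sum_ig_{il}(\zeta_{il}-\zeta_{il}')\Big|\le e^{-N}\Big)\le\exp(CJs^d-\Lambda).
\]
\end{lemma}

\begin{IEEEproof}
Let $u_l$ be the largest integer in $[0,N]$ with $\max_i|\zeta_{il}-\zeta'_{il}|\le e^{-u_l}$, or $0$ if there is none. A given vector $u$ occurs with probability at most $\nu(u)^J$. Given the copies, the $l$th inequality has probability at most $e^{u_l+1-N}/r$, independently over $l$. The total is at most
\[
(e/r)^ne^{-\Lambda}\sum_u\big(e^{CJs^d-|u|}+e^{|u|-\Lambda}\big)\le(C/r)^ne^{CJs^d-\Lambda}.
\]
Finally, $n\log(C/r)\le CJs^d$.
\end{IEEEproof}

For $\bp=(p_1,\dots,p_J)\in\cR^J$ we define the modulation map
\begin{equation}\label{phi}
\Phi(\bp)_l=\sum_ig_{il}\,\hat p_{i,l},\qquad l\in U .
\end{equation}
It is additive, and $\Phi(f\bp)_l=f(l)\Phi(\bp)_l$ for $f\in\cR$. This identity is what aligns the interference. For $\bp$ uniform on $B^J$ and any fixed weights in $[-r,r]$, we have $\Ex\Phi(\bp)_l^2\le1$.

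\subsection{Grouping the Subchannels}
Random points form clusters, so the whole sample need not satisfy C2. The following theorem summarizes what the next section needs.

\begin{theorem}\label{part}
The subchannels can be partitioned, as a function of their points, into regular groups $U$, each with its own parameters, and an unused set $U_*$, so that
\[
E=|U_*|N+\sum_UJs^d\qquad\text{satisfies}\qquad \Ex[E]\le CL(1+\gamma_d).
\]
\end{theorem}

\begin{IEEEproof}
Fix a large integer $W$. Assume first that $L\le W^{-C_2}N^d$, for a large constant $C_2$. Let $j_0$ be largest with $\sum_{j=0}^{j_0}2^{jd}\le L$. Consider the tree of dyadic subcubes of $[-1,1]^d$ at levels $0,\dots,j_0$.

For each $j$ reserve $2^{jd}$ indices, disjointly. From each level-$j$ cube that their points occupy, put one of them in $U_j$. This gives $|U_j|\ge2^{jd}/W$ for all $j$, except with probability $2e^{-W}$. Indeed, with $m=2^{jd}$ the bound is automatic for $m\le W$, and otherwise fails with probability at most $2^m(C/W)^m$.

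There are at most $C^m$ subtrees with $m$ nodes that contain the root. The level-$j_0$ cubes of such a subtree contain more than $Wm$ points with probability at most $(C/W)^{Wm}$. Except with probability $e^{-W}$, this happens for no subtree. By Hall's theorem, every remaining point can then be assigned to a cube containing it, with at most $W$ points per cube. Add the points assigned to level $j$ to $U_j$. Each level-$j$ cube now holds at most $2W$ points of $U_j$, so $|U_j|\le2WL2^{-(j_0-j)d}$.

Give $U_j$ the parameter $W_j=\lceil W^22^{\eta(j_0-j)}\rceil$, where $1/\eta=3(d+1)^2(d+3)$. Condition C1 reads $|U_j|\le W_j^{-1/\eta}N^d$, and it holds by the choice of $C_2$. By (\ref{par}) we have $s\ge2^j$, which gives C2. For C3, apply Lemma \ref{sep} with $W_j$ to each of the at most $L$ possible values of $|U_j|$. Its hypothesis holds because $|U_j|\ge2^{jd}/W$. Summing over $j$, the total failure probability is at most $e^{-W^c}$. On success,
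\[
E\le\sum_jW_j^{2(d+1)(d+3)}(|U_j|N)^{d/(d+1)}\le W^C(LN)^{d/(d+1)},
\]
since the bounds on the terms decay geometrically in $j_0-j$.

Now let $L\le N^d$. If $W^{C_2}\le N^d$, split the indices into at most $4W^{C_2}$ blocks of the size just treated. Otherwise leave all subchannels unused. In both cases $E\le W^C(LN)^{d/(d+1)}$, except with probability $W^Ce^{-W^c}$. Taking the least large $W$ that succeeds gives $\Ex[E]\le C(LN)^{d/(d+1)}$. Finally, if $L>N^d$, split the indices into $O(L/N^d)$ blocks of size at most $N^d$ and add the expectations.
\end{IEEEproof}

Note that $E\ge L$, by (\ref{par}).

\section{Proof of the Main Theorems}

\subsection{System Model}\label{model}
A Gaussian network has finitely many nodes, each with some transmit and receive antennas. At each time, receive antenna $i$ observes on subchannel $l$
\begin{equation}
y_{il}=\sum_jh_{ijl}\,x_{jl}+z_{il},
\end{equation}
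where the sum is over the links into $i$ and the noises are independent standard Gaussians. There are finitely many independent uniform messages, each known to some nodes and wanted by others. A node's inputs are functions of its messages and its earlier observations. The expected power, averaged over the block, is at most $P$ for each antenna and subchannel. Rates are measured per joint use of the $L$ subchannels, and $\mathcal C$ is the closure of the rates achievable with vanishing error probability. The GIC has $K$ single-antenna transmitters, $K$ single-antenna receivers, all $K^2$ links, and one message for each pair.

For Theorem \ref{net} we use the graph of all links. For Theorem \ref{main} we use the graph of cross links, which is connected and has cycle rank $K(K-1)-(2K-1)=d$. Rescale the inputs and outputs of each subchannel so that the gains on a fixed spanning forest equal $1$. The power limits now lie in $[cP,CP]$ and the noise variances in $[c,C]$.

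The other $d$ edges have gains $\lambda_1,\dots,\lambda_d$ with magnitudes in $[c,C]$. Their joint density is bounded, as one sees by conditioning on the forest gains. Write $\lambda_i=M\tau_i$, where the integer constant $M$ is chosen so that $|\tau_i|\le1$. This defines the points $\tau^{(l)}$. The gain of each edge of the graph is then $H_{ij}(l)$ for a fixed nonzero $H_{ij}\in\cR$. In the GIC, the rescaled direct gains $G_l$ of a user have magnitudes in $[c,C]$. Given the cross gains, they are independent with bounded densities.

\subsection{$K$-user Gaussian Interference Channel: A Gap of Order $1+\gamma_d$ is Achievable}
Take the partition of Theorem \ref{part} and code separately on each group $U$, with $Q=\lceil\exp(\Lambda/(2Js^d))\rceil$.

Fix a receiver, with direct gains $G$. We check that Lemma \ref{mix} applies to $\zeta=G\hat p+\hat p'$, where $p,p'$ are independent and uniform on $B$. Conditioning on $p$ gives (\ref{frost}). For a nonzero pair $(f,f')\in(B-B)^2$ let
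\[
u_l^*=\min\Big(N,\log^+\frac2{|G_l\hat f_l+\hat f_l'|}\Big),\qquad u_l^0=\min\Big(N,\log^+\frac2{|\hat f_l|}\Big).
\]
If $f=0$, then $|u^*|<\kappa\Lambda$ by Lemma \ref{anti}(a). If $f\ne0$, then $|u^0|<\kappa\Lambda$, and over the direct gains $\Pr(u_l^*-u_l^0>y)\le Ce^{-y}$, independently in $l$. Thus $\Pr(|u^*|>2\kappa\Lambda)\le C^ne^{-\kappa\Lambda/2}$. There are at most $e^{Cx^2\Lambda}$ pairs, and $n\le x^2\Lambda$. Except with probability $e^{-\kappa\Lambda/4}$, every pair therefore has $|u^*|\le2\kappa\Lambda$. In that case $\nu(u)\le|B|^{-2}\le e^{-\Lambda/J}$ for $|u|>2\kappa\Lambda$, as required. If this fails at some receiver we abandon the group, at an expected cost of at most $C\Lambda e^{-\kappa\Lambda/4}\le CJ$.

Otherwise, fix weights for which the bound of Lemma \ref{mix} holds at all receivers, up to a factor $K$. User $i$ sends $x_i=ce^N\Phi(\bp_i)$, with $\bp_i$ uniform on $B^J$. Random coding achieves the rates
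\[
I(x_i;y_i)=I(x_1,\dots,x_K;y_i)-I\big((x_j)_{j\ne i};y_i\,\big|\,x_i\big).
\]
The interference is a function of $\sum_{j\ne i}H_{ij}\bp_j\in B(s+1,CQ)^J$, so the second term is at most $\Lambda/2+CJs^d$. Let $j$ be a neighbor of receiver $i$ in the spanning tree, and put $V=Gx_i+x_j$. The first term is at least $I(V;V+z_i)$. Quantize $V$ with step $c$. Entropy is at least the negative logarithm of the collision probability, so by Lemma \ref{mix} the quantized vector has entropy at least $\Lambda-CJs^d$. Its entropy given $V+z_i$ is $O(n)$.

Each user thus obtains $\Lambda/2-CJs^d$ on the group. Summing over groups and using Markov's inequality proves the upper bound in Theorem \ref{main}.

\subsection{$K$-user Gaussian Interference Channel: A Gap of Order $\gamma_d$ is Unavoidable}
All random vectors here lie in $\mathbb R^n$ and have finite variance and finite differential entropy $h$. Primes denote independent copies. For independent $X$ and $Y$ let $\rho(X,Y)=h(X-Y)-\frac12h(X)-\frac12h(Y)$, which depends only on their laws. We use three standard inequalities for independent vectors \cite{MK}:
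\begin{gather}
\rho(X,Z)\le\rho(X,Y)+\rho(Y,Z),\qquad \rho(X,-Y)\le3\rho(X,Y),\label{ruzsa}\\
h(X+Y+Z)-h(X+Y)\le h(X+Z)-h(X).\label{kv}
\end{gather}
The next lemma says that the cost of multiplying by a polynomial grows only with its degree and the logarithm of its coefficients.

\begin{lemma}\label{key}
Let $a_1,\dots,a_m$ be invertible diagonal matrices with $(a_1,a_2,a_3)=(I,I,-I)$. Let $\Delta_0=h(\sum_ia_iX_i)-h(X)$, where the $X_i$ are independent copies of $X$. If $p$ is a sum of $q\ge1$ signed monomials in the $a_i$, each of degree at most $t$, then
\[
h(X+pX')-h(X)\le6k\Delta_0,\qquad k=t+2+\lceil2\log_2q\rceil .
\]
\end{lemma}

\begin{IEEEproof}
For a vector $V$ with side information $A$ such that $I(V;A)<\infty$, define
\[
\cP(V|A)=h\Big(\sum_ia_iV_i\,\Big|\,A_1,\dots,A_m\Big)-h(V|A)\ \ge0,
\]
where the pairs $(V_i,A_i)$ are independent copies of $(V,A)$. This is unchanged when $V$ is multiplied by an invertible diagonal matrix. For independent pairs $(V,A)$ and $(Y,\tilde A)$,
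\begin{equation}\label{fib}
\cP(V+Y|A,\tilde A)+\cP(Y|V+Y,A,\tilde A)\le\cP(V|A)+\cP(Y|\tilde A).
\end{equation}
To see this, condition on all side information. The chain rule gives $h(V)+h(Y)=h(V+Y)+h(Y|V+Y)$. It gives the same identity for $\sum a_iV_i$ and $\sum a_iY_i$, where the last term can only decrease when we condition on every $V_i+Y_i$.

Fix $\delta>0$. Choose side information $A$ for $X$ such that $\cP(X|A)+I(X;A)/k$ is within $\delta$ of its infimum and is at most $\Delta_0$, its value for constant $A$. From now on every copy of $X$ comes with its own copy of $A$, and a bar denotes conditioning on all these copies.

Let $V$ be a sum of independent copies of $X$ with monomial coefficients. Add one more independent term $aX$. Use (\ref{fib}), and compare $A$ with the side information that also reveals $V+aX$ and the side information of $V$. This gives
\begin{equation}\label{step}
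\bar\cP(V+aX)\le\bar\cP(V)+\tfrac1k\big[\bar h(V+aX)-\bar h(V)\big]+\delta .
\end{equation}
Let $V_0=X$ and $V_{j+1}=\sum_ia_iV_j^{(i)}$, with independent copies $V_j^{(i)}$ of $V_j$. Put $g_j=\bar h(V_j)-\bar h(X)$. Build $V_j$ from $X$ one term at a time and sum (\ref{step}):
\[
g_{j+1}-g_j=\bar\cP(V_j)\le\Delta_0+g_j/k+m^k\delta\qquad(j<k).
\]
Hence $g_k\le(e-1)k(\Delta_0+m^k\delta)$.

Each signed monomial of degree at most $t$ occurs as a coefficient in $V_k$ at least $2^{k-t-1}\ge2q^2$ times. Writing $p=b_1+\dots+b_q$, we therefore have
\[
V_k+pX'=\sum_{i=1}^qb_i\big(S_q^{(i)}+X'\big)+(\text{an independent remainder}),
\]
where the $S_q^{(i)}$ are independent sums of $q$ copies of $X$. The observations $S_q^{(i)}+X'$ are conditionally independent given $X'$, so
\[
\bar h(V_k+pX')-\bar h(V_k)\le q\big[\bar h(S_{q+1})-\bar h(S_q)\big]\le\bar h(S_{q+1})-\bar h(S_1)\le g_k .
\]
The middle step holds because the increments are nonincreasing, by (\ref{kv}). Finally,
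\[
h(X+pX')\le\bar h(V_k+pX')+2I(X;A)\le h(X)+2g_k+2k\Delta_0 .
\]
Letting $\delta\to0$ completes the proof.
\end{IEEEproof}

Take any code, and let $n$ be $L$ times its block length. Gains act on $\mathbb R^n$ as diagonal matrices. Let $X_j$ be the codeword of user $j$ plus independent white Gaussian noise of a small constant variance. Put
\[
I_i=\sum_{j\ne i}h_{ij}X_j,\qquad Y_i=h_{ii}X_i+I_i,\qquad r_i=h(Y_i)-h(I_i).
\]
The true output is a degraded version of $Y_i$. By Fano's inequality it therefore suffices to bound $\frac1n\sum_ir_i$.

For any nontrivial cyclic shift $\sigma$ of the users,
\[
KnN-2\sum_ir_i=\sum_i\Big(\big[nN-h(Y_i)\big]+\big[h(X_i)-r_i\big]+\big[h(I_i)-h(X_{\sigma(i)})\big]\Big).
\]
Each bracket is at least $-Cn$. For the first this is the power constraint. For the second it follows from (\ref{kv}), since both $I_i$ and $X_i$ contain Gaussian noise. For the third, $I_i$ contains a multiple of $X_{\sigma(i)}$ as an independent summand. So for a suitable constant $C_3$,
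\[
\Delta:=\tfrac K2nN-\sum_ir_i+C_3n\ \ge\ n,
\]
and every bracket is $O(\Delta)$. The bound $\Delta\ge n$ already proves the converse for $L>N^d$, so assume $L\le N^d$.

Since $K\ge3$, the brackets show that all $h(X_j)$ and $h(I_i)$ equal $nN/2+O(\Delta)$. Let $i,j,j'$ be distinct. By (\ref{kv}),
\[
h(I_i+h_{ij}X_j')-h(I_i)\le h(h_{ij'}X_{j'}+h_{ij}X_j')-h(h_{ij'}X_{j'})\le h(I_i)-h(h_{ij'}X_{j'})=O(\Delta).
\]
Thus $\rho(I_i,h_{ij}X_j)=O(\Delta)$ on every cross link. Following the spanning tree and using (\ref{ruzsa}), every $X_j$ and every $I_i$ is within $O(\Delta)$ of $X:=X_1$. The other cross links then give $\rho(X,\lambda_iX)=O(\Delta)$ for $i\le d$. For the direct gain $G$ of user 1, the first bracket gives $\rho(I_1,-GX)=nN/2+O(\Delta)$, and so
\begin{equation}\label{big}
h(X+GX')-h(X)\ge nN/2-O(\Delta).
\end{equation}

By (\ref{ruzsa}) and (\ref{kv}), the list $(I,I,-I)$ has $\Delta_0=O(\Delta)$. Lemma \ref{key} gives $\rho(X,MX)=O(\Delta)$, and hence $\rho(X,\tau_iX)=\rho(MX,\lambda_iX)=O(\Delta)$. Applying the lemma again, to $(I,I,-I,\tau_1,\dots,\tau_d)$, gives
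\begin{equation}\label{small}
I(X';X+pX')\le Ct\Delta\qquad\text{for all }p\in\cR_t,\ t\ge1 .
\end{equation}

We now approximate $G$ by a polynomial in the cross gains. Constants may depend on $\epsilon$ from here to the end of the subsection. Take a large constant $y$, and then $t=C_4(LN)^{1/(d+1)}\le C_4N$ with $C_4$ large in terms of $y$. By Lemma \ref{basic}(a), for each $l$ there is a nonzero $F_l\in\cR_t$ that depends only on the other points and is at most $e^{-N-4yt}/L$ in absolute value at all of them. Call $l$ \emph{good} if $|F_l(l)|\ge e^{-yt}$ and $w_l\le y$. By Lemma \ref{basic}(b,c) and Markov's inequality, at least $3L/4$ indices are good with probability at least $1-\epsilon/2$.

For good $l$, adding an integer to a polynomial from Lemma \ref{basic}(c) gives $q_l\in\cR_{4yt}$ with $|q_l(l)-G_l/F_l(l)|\le e^{-N-t}$. Then $p=\sum_{l\text{ good}}F_lq_l$ lies in $\cR_{Ct}$. It satisfies $|G_l-p(l)|\le2e^{-N}$ at good indices and $|G_l-p(l)|\le C$ at the others. Since $X''$ contains Gaussian noise, the power constraint gives
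\[
I\big(X';X''+(G-p)X'\big)\le nN/4+Cn .
\]
The two observations $X+pX'$ and $X''+(G-p)X'$ are independent given $X'$, and their sum is $X+X''+GX'$. With (\ref{small}) this yields
\[
h(X+GX')\le h(X+X''+GX')\le h(X+X'')+Ct\Delta+nN/4+Cn .
\]
As $h(X+X'')=h(X)+O(\Delta)$, comparison with (\ref{big}) shows that $\Delta\ge cnN/t\ge c'n\gamma_d$. This completes the proof of Theorem \ref{main}.

\subsection{Arbitrary Networks: One Region for All $L$ and $P$}
We define $\cD$ through a noiseless network.

\begin{definition}
An \emph{algebraic code} uses the given nodes and messages for finitely many steps. At each step all transmit antennas send vectors $a_j$ of a common finite length over $\mathbb Q[\lambda_1,\dots,\lambda_d]$, with the $\lambda_i$ regarded as indeterminates. Antenna $i$ receives $\sum_jH_{ij}a_j$ exactly. The cost of a step is the largest entropy of a received vector, and the cost of the code is the sum over steps. A nonnegative tuple $(d_k)$ belongs to $\cD$ if, for every $\delta>0$, there are $\Gamma\ge1/\delta$ and an algebraic code with cost at most $\Gamma$, error probability at most $\delta$, and at least $e^{(d_k-\delta)\Gamma}$ values for message $k$.
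\end{definition}

Only finitely many vectors occur in a code. After clearing denominators we may assume that their entries lie in $\cR$. Put $\Lambda=LN$ for the rest of the proof. By Theorem \ref{part} and Markov's inequality, it suffices to show that
\begin{equation}\label{sand}
(\Lambda-CE)^+\cD\subseteq\mathcal C\subseteq(\Lambda+CE)\cD .
\end{equation}

\emph{The constellation.} On each group $U$ take $Q=\lceil\exp(|U|N/(Js^d))\rceil$. By Lemma \ref{anti}, Lemma \ref{mix} applies to $\zeta=\hat p$. Fix weights that attain its bound. Combine the groups, and set $\Phi_l=0$ on $U_*$. We obtain a product of boxes $\cB=\prod_kB(s_k,Q_k)$ and a map $\Phi$ into $\mathbb R^L$ such that, for independent uniform $\bp,\bp'\in\cB$,
\[
\log|\cB|=\Lambda+O(E),\qquad \Ex\Phi(\bp)_l^2\le1,\qquad \Pr\big(\|\Phi(\bp-\bp')\|_\infty\le e^{-N}\big)\le e^{CE-\Lambda}.
\]
Every sum $\sum_jH_{ij}\bp_j$ with $\bp_j\in\cB$ lies in $\cB^+=\prod_kB(s_k+1,CQ_k)$, and $\log|\cB^+|\le\Lambda+CE$. Moreover,
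\begin{equation}\label{count}
\Phi\text{ maps at most }e^{CE}\text{ members of }\cB^+\text{ into any cube of side }e^{-N}.
\end{equation}
Indeed, $\cB^+$ is covered by $e^{CE}$ translates of the part of $\cB$ with nonnegative coefficients. If $m$ members of one translate fall in the cube, they give $m$ distinct differences with $\|\Phi\|_\infty\le e^{-N}$. Each of these equals $\bp-\bp'$ with probability at least $2^{-E}/|\cB|$, so $m\le e^{CE}$.

\emph{The outer bound.} We turn a Gaussian code into an algebraic one by simulating each channel use exactly. The tools are dithering \cite{Ziv} and rejection sampling \cite{HJMR}.

On a subchannel with gain matrix $\mathsf H$, the noise vector can be written as $z'-c\mathsf Hg$, with independent Gaussian vectors $z'$ and $g$, the latter standard. Let $\varphi_j$ be the infimum of the density of $g$ over each dyadic cube of side $2^{-j}$, and let $\varphi_{-1}=0$. The density equals $\sum_{j\ge0}(\varphi_j-\varphi_{j-1})$, and the $j$th term has mass $O(2^{-j})$. So $g$ is a mixture of uniform laws on cubes. The noise on subchannel $l$ therefore has the form
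\begin{equation}\label{noise}
\tilde z_l-\sigma_l\mathsf H\,\xi_l,\qquad \sigma_l\le1,\qquad \Ex\log(1/\sigma_l)\le C,
\end{equation}
where $\xi_l$ has one independent uniform $[0,1)$ entry for each transmit antenna and is independent of $(\tilde z_l,\sigma_l)$. We give fresh variables $(\tilde z_l,\sigma_l)$ to all nodes as shared randomness.

At least half of $\cB$ has $\|\Phi\|_2^2\le2L$. There are at most $C^L$ integer vectors of norm at most $4\sqrt L$. By (\ref{count}), a greedy choice from this half gives a set $\mathcal Q$ with $|\mathcal Q|\ge e^{\Lambda-CE}$ whose cubes $\Phi(\bp)+[0,e^{-N})^L$ are disjoint modulo $\mathbb Z^L$.

Each transmit antenna has its own fresh, shared sequence of uniform dithers $D_1,D_2,\ldots\in[0,1)^L$. To send $x\in\mathbb R^L$, it finds the first index $\iota$ for which
\[
e^{-N}x/\sigma+D_\iota=\Phi(\bp)+q+e^{-N}\xi,\qquad \bp\in\mathcal Q,\quad q\in\mathbb Z^L,\quad \xi\in[0,1)^L ,
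\]
with operations taken coordinatewise. Given the past, the inputs and $(\tilde z,\sigma)$, the vectors $\xi$ of the different antennas are independent and uniform. The antenna sends $\bp$ over the algebraic network. It also sends an integer encoding $(\iota,q)$, in a coordinate that the other antennas leave zero.

Antenna $i$ learns $\sum_jH_{ij}\bp_j$ and the pairs $(\iota_j,q_j)$ of its neighbors. By (\ref{phi}) it can compute $\sum_jh_{ij}(x_j-\sigma\xi_j)+\tilde z_i$. By (\ref{noise}), these vectors have exactly the joint law of the Gaussian outputs.

The first part of the received vector has entropy at most $\Lambda+CE$. The index $\iota$ is geometric with mean at most $e^{CE}$, so $H(\iota)\le CE$. Also $H(q)\le\sum_l(2\Ex\log(1+|q_l|)+2)$. The time average of this bound is $O(L)$, by the power constraint, (\ref{noise}) and $\|\Phi\|_2^2\le2L$. By Markov's inequality we can fix the shared randomness so that the error probability and the total entropy of these pairs are at most three times their bounds. A Gaussian code of length $b$ thus yields an algebraic code of cost at most $b(\Lambda+CE)$. This proves the second inclusion in (\ref{sand}).

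\emph{The inner bound.} Assume $\Lambda>CE$, and fix an algebraic code with parameters $\delta$ and $\Gamma$ and with $m$ steps. Run $b$ copies on independent messages, and let $b\to\infty$. Consider a step of cost $\chi$. Each transmit antenna holds a vector $a_j$ of length $O(b)$ with entries in a fixed finite subset of $\cR$. With probability tending to one, $y_i=\sum_jH_{ij}a_j$ lies in a typical set of size at most $e^{b(\chi+1/m)}$. We deliver it by a linear hash common to all transmitters, in the manner of K\"orner and Marton \cite{KM}.

For an integer $\mu$ let $\cB_k(\mu)$ be the set of polynomials
\[
\sum_{\beta\in\{0,\dots,\mu-1\}^d}\ \sum_{r=0}^{\mu-1}(2Q_k+1)^r\tau^{s_k\beta}\,p_{\beta,r},\qquad p_{\beta,r}\in B(s_k,Q_k).
\]
The $\mu^{d+1}$ digits $p_{\beta,r}$ are unique, and $\cB_k(\mu)$ is a box in the basis $\tau^{s_k\beta}e_\alpha$. Let $\mu$ be least with $\mu^{d+1}(\Lambda-CE)\ge b(\chi+1/m)$, and put $\mu'=\mu-\lceil\sqrt\mu\rceil$. For each $k$ draw a vector $f_k$ with independent entries uniform on $\cB_k(\mu')$. Multiplication by a fixed polynomial raises degrees by a constant, and coefficients in this basis by a constant factor. Hence $\langle f_k,a_j\rangle\in\cB_k(\mu)$ for large $b$.

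Use the channel once for each $(\beta,r)$. Antenna $j$ collects the corresponding digits of its hashes into a member of $\cB$. It adds a shared uniform dither, reduces the coefficients modulo $2Q_k+1$ to obtain $\bp_j\in\cB$, and sends $ce^N\Phi(\bp_j)$. The $\bp_j$ are independent and uniform, so the power constraints are met with probability tending to one. An antenna that would violate them stays silent.

The receiver lists all sequences in $\cB^+$ whose modulated signals are within squared distance $O(L\mu^{d+1})$ of its observation. With probability tending to one the list contains the true sequence of sums $\sum_jH_{ij}\bp_j$. By (\ref{count}) it has $e^{O(E\mu^{d+1})}$ members. The receiver subtracts the dithers, tries the $e^{O(E\mu^{d+1})}$ possible effects of the modular reductions, and recombines the digits. This gives a list of candidates for $(\langle f_k,y_i\rangle)_k$, and it selects a typical vector whose hash is on that list.

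The differences between the candidates and the true hash lie in a set of size $e^{O(E\mu^{d+1})}$ determined by the dithered inputs and the noise. This set is independent of the $f_k$. Since $\cR$ has no zero divisors, for $y\ne y_i$ the hash of $y-y_i$ takes any given value with probability at most $|\cB|^{-\mu'^{\,d+1}}$. A union bound over the typical set shows that the step succeeds with probability tending to one, provided the constant $C$ in the choice of $\mu$ is large.

All steps together take $(1+o(1))b(\Gamma+1)/(\Lambda-CE)$ channel uses or fewer. With probability tending to one, at most $2\delta b$ copies of the algebraic code end in error. Protect each message across the copies by a Gilbert--Varshamov code of relative distance $5\delta$, shifted by a shared uniform vector so that the copies are independent and uniform. This corrects the errors and leaves at least $(1-5\delta)(d_k-\delta)\Gamma-\log2$ nats per copy. Fix the shared randomness and let $\delta\to0$. This proves the first inclusion in (\ref{sand}), and with it Theorem \ref{net}.

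\end{document}
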